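# Epidemic Source Detection via Large Neighborhood Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the origin of an epidemic from few tests. A susceptible–infected epidemic with transmission probability $\beta$ starts at an unknown vertex of a random $d$-regular graph on $n$ vertices. When a constant fraction of the graph is infected, $K$ random vertices are tested. Let

$$\delta=1-\frac{2\log(1-\beta+\beta\sqrt{d-1})}{\log(1-\beta+\beta(d-1))}\in(0,1).$$

If $K\ge n^{\delta+\epsilon}$, a near-linear-time algorithm finds a vertex at bounded distance from the source. If $K\le n^{\min\{\delta,1/2\}-\epsilon}$, no algorithm can even narrow the source down to $o(n^{3/4})$ candidates. The threshold is therefore $n^{\delta+o(1)}$ for every $d$ when $\beta\ge1/12$, and for every $\beta$ when $d\le10$.

Earlier guarantees for bounded-degree random graphs require the infected region to be a tree. Our algorithm follows the approach of Mossel and Xu to seeded graph matching: it treats the tested vertices as seeds and looks for a large neighborhood containing an excess of infected seeds.

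## 1 Introduction

This paper concerns a standard model for tracing an epidemic or a rumor back to its first case. We are interested in outbreaks that are already widespread and of which only a vanishing fraction is observed.

**Definition 1 (The SI model).** Fix $d\ge3$ and $\beta\in(0,1)$. Let $G$ be a uniformly random $d$-regular graph on $n$ vertices. On day $0$, only a uniformly random vertex $s$ is infected. Each day, every infected vertex infects each of its neighbors independently with probability $\beta$.

Put $b=d-1$ and

$$\lambda_x=1-\beta+\beta b^x,\qquad \lambda=\lambda_{1/2},\qquad \Lambda=\lambda_1,\qquad \delta=1-\frac{2\log\lambda}{\log\Lambda}.$$

The function $\log\lambda_x$ is increasing, strictly convex and zero at $x=0$. Hence $1<\lambda^2<\Lambda$ and $0<\delta<1$. The epidemic initially grows by a factor $\Lambda$ per day, and it occupies a constant fraction of $G$ on day

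$$\tau=\log_\Lambda n+O(1).$$

**Definition 2 (Source detection from $K$ tests).** Let $X$ be the indicator of the infected set on day $\tau$. We observe $G$ and the pairs $(x_i,X(x_i))$, where $x_1,\dots,x_K$ are independent uniform vertices. The task is to locate $s$.

The mathematical study of source detection began with Shah and Zaman [SZ11, SZ16]. They showed that on regular trees the full infected set identifies the source with probability bounded away from zero. Khim and Loh [KL17] constructed confidence sets of bounded size. These results transfer to sparse random graphs only while the infected region is a tree. For Erdős–Rényi graphs of at least logarithmic degree, Zhu and Ying [ZY16] went further in a related cascade model, with a full snapshot taken while the infected fraction is still polynomially small.

Partial observation has also received much attention. The guarantees of [KF13, ZY14] are for trees in which each infected vertex reports with constant probability. Pinto, Thiran and Vetterli [PTV12] proposed using a few observers that record infection times, and Lecomte, Ódor and Thiran [LOT22] determined how many are needed on a path. On graphs with cycles, the message-passing methods of [LMOZ14, ABD+14] have been studied numerically. A different sampling problem, in which the graph itself is unknown, is treated in [AHK13].

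To our knowledge, this work leaves two basic questions open.

**Question 1.** Can the source be located in a bounded-degree random graph once a constant fraction of the vertices is infected?

**Question 2.** If so, how many tests are necessary and sufficient?

### 1.1 Main Results

Our first theorem answers Question 1 for all $d$ and $\beta$, with a sublinear number of tests.

**Theorem 1.** *Suppose $K\ge n^{\delta+\epsilon}$ for a fixed $\epsilon>0$. Then Algorithm 1 uses $O(K+n\log n)$ arithmetic operations, and its output $\hat s$ satisfies*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P\{\operatorname{dist}(\hat s,s)>R\}=0.$$

In particular, there are confidence sets whose size does not depend on $n$. The converse places no restriction on running time and is proved in Appendix A.

**Theorem 2.** *Suppose $K\le n^{\min\{\delta,1/2\}-\epsilon}$ for a fixed $\epsilon>0$. If an algorithm outputs a set of $o(n^{3/4})$ vertices, then this set contains $s$ with probability $o(1)$.*

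**Corollary 1.** *The threshold number of tests is $n^{\delta+o(1)}$ whenever $\delta\le1/2$. This holds if $\beta\ge1/12$ or if $d\le10$.*

*Proof.* Let $z=\beta(\sqrt b-1)$, so that $\lambda=1+z$ and $\Lambda=1+2z+z^2/\beta$. The condition $\delta\le1/2$ means $\lambda^4\ge\Lambda$, that is,

$$2/z+6+4z+z^2\ge1/\beta.$$

If $d\le10$, then already $2/z\ge1/\beta$. Since $z^2\ge z-1/4$, the left side is always at least $23/4+2\sqrt{10}>12$. ∎

For example, on a cubic graph with $\beta=1/2$ the threshold is about $n^{0.07}$.

**Remark 1.** When $\delta>1/2$, which requires both $d\ge11$ and $\beta<1/12$, our bounds do not match: the exponent lies between $1/2$ and $\delta$. Theorem 2 concerns random tests and makes no claim about tests chosen by the algorithm.

### 1.2 Key Algorithmic Ideas and Analysis Techniques

Mossel and Xu [MX20] observed that a sparse set of seeds can identify a vertex in a noisy copy of a graph, provided one compares the seeds in neighborhoods of polynomial size. We apply their idea with the infected set playing the role of a noisy neighborhood of $s$. Here the noisy neighborhood covers a constant fraction of the graph. Every candidate therefore has a large overlap with it, and the source stands out only by a polynomially small excess.

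To reach this precision, we write the epidemic as a random perturbation of the message-passing recursion of [KN10, LMOZ14]. The main step shows that non-constant perturbations grow at rate at most $\lambda$, although the recursion is nonlinear and its mean grows at rate $\Lambda$. Both theorems follow from the resulting decomposition of $X$. The comparison of $\lambda^2$ with $\Lambda$ is analogous to the Kesten–Stigum condition for census reconstruction on trees [MP03].

## 2 Our Algorithm

We first explain the exponent informally. Let

$$\alpha_{j,\ell}=\binom j\ell\beta^\ell(1-\beta)^{j-\ell}.$$

A given path from $s$ of length $\ell>\beta\tau$ carries the infection by day $\tau$ with probability roughly $\alpha_{\tau,\ell}$. There are about $b^\ell$ such paths, so their endpoints give a squared signal-to-noise ratio of about $(K/n)b^\ell\alpha_{\tau,\ell}^2$. This is largest near $\ell=p\tau$, where

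$$p=\beta\sqrt b/\lambda.$$

Its value there is roughly $K\lambda^{2\tau}/n\asymp Kn^{-\delta}$.

Let $A$ be the adjacency matrix, and let $A_\ell(v,x)$ count the nonbacktracking walks of length $\ell$ from $v$ to $x$.

> **Algorithm 1: Source detection by counting infected seeds**
>
> 1. Set $r=\lfloor p\log_\Lambda n\rfloor$ and $\hat X=\frac1K\sum_iX(x_i)$.
> 2. For every vertex $v$, compute $T(v)=\frac1K\sum_i A_r(v,x_i)\,(X(x_i)-\hat X)$.
> 3. Output $\hat s\in\arg\max_vT(v)$.

Step 2 applies $A_r$ to a single vector. The identities $A_2=A^2-dI$ and $A_{\ell+1}=AA_\ell-bA_{\ell-1}$ for $\ell\ge2$ give the stated running time.

## 3 Analysis of the Infection Process

### 3.1 Notation and Graph Properties

The letters $C,c$ denote positive constants. We write $x\prec y$ if $x\le n^{o(1)}y$, with a deterministic factor that is uniform in all indices. Set

$$L=\log_bn,\qquad \sigma_k=\lambda^k/\sqrt n,\qquad \gamma_k=\Lambda^k/n,\qquad m_t=\Lambda^t\log^2n.$$

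For $t+k\le\tau$ we have

$$\sigma_k^2\le\gamma_k,\qquad m_t\gamma_k\le C\log^2n,\qquad \sigma_\tau^2\asymp n^{-\delta}.\tag{1}$$

We use functions on vertices and on directed edges. Inner products and norms are taken with respect to the uniform *probability* measure, and $\|\cdot\|=\|\cdot\|_2$. The mean of $u$ is $\bar u$, and $u^\circ=u-\bar u$. When needed, a function on vertices is regarded as a function on edges by evaluating it at the tail.

Write $e'\to e$ if the head of $e'$ is the tail of $e$ and $e'$ is not the reversal of $e$. Define

$$Bu(e)=\sum_{e'\to e}u(e'),\qquad M=(1-\beta)I+\beta B,$$

$$Uu(x)=\sum_{e\text{ into }x}u(e),\qquad Su(x)=\sum_{e'\ne e''\text{ into }x}u(e')u(e'').$$

Let $g_{e,j}=M^j\mathbf 1_e=\sum_\ell\alpha_{j,\ell}B^\ell\mathbf 1_e$, and let $\hat g_{e,j}$ be the part of this sum with $\ell\le L$. Put

$$z_{e,j}=\|S\hat g_{e,j}\|,\qquad y_{e,j}=\|Sg_{e,j}\|_1.$$

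These measure how often two walks from $e$ meet. Finally, $\mathbb T$ denotes the infinite $d$-regular tree.

**Lemma 1.** *With high probability, $G$ has the following properties for all $\ell=O(\log n)$ and $j\le\tau$.*

*(i) If $\bar u=0$, then $\|B^\ell u\|$ and $\|(B^\top)^\ell u\|$ are at most $C(\ell+1)b^{\ell/2}\|u\|$.*

*(ii) Every entry of $B^\ell$ is $\prec1+b^\ell/n$.*

*(iii) $\operatorname{avg}_e z_{e,j}^2\prec\sigma_j^4$ and $\operatorname{avg}_e y_{e,j}\prec\gamma_j^2$.*

*(iv) Suppose the ball of radius $L/8$ around $w$ is a tree, and let $f$ be a polynomial of degree $O(\log n)$. For every $v$, the number $f(A)(w,v)-f(d)/n$ differs from the entry of $f(A_{\mathbb T})$ at distance $\operatorname{dist}(w,v)$ by at most $n^{-c}\max_{|x|\le2\sqrt b}|f(x)|$.*

The proof is in Appendix B. From now on we fix such a graph. For $\ell\le L$, property (i) gives $\|B^\ell\mathbf 1_e\|\prec b^{\ell/2}/\sqrt n$. Together with (ii) and (iii), this shows that for some $\Gamma\prec1$,

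$$g_{e,j}\le\hat g_{e,j}+\Gamma\gamma_j,\qquad \|\hat g_{e,j}\|\prec\sigma_j,\qquad \operatorname{avg}_e\|Sg_{e,j}\|^2\prec\sigma_j^4+\gamma_j^4.\tag{2}$$

### 3.2 Stability of the Message-Passing Recursion

We run the epidemic on directed edges. An edge is *active* if it has not fired and either leaves $s$ or has a predecessor that has fired. Each day, active edges fire independently with probability $\beta$. This omits only attempts to infect vertices that are already infected. Hence $x\ne s$ is infected exactly when some edge into $x$ has fired.

Let $Q_t$ indicate the edges fired by day $t$, let $\mathcal A_t$ be the active set, and let $\chi$ indicate the edges leaving $s$. For $q$ with values in $[0,1]$, define

$$F(q)(e)=(1-\beta)q(e)+\beta\Big[1-(1-\chi(e))\prod_{e'\to e}(1-q(e'))\Big],$$

$$\Phi(q)(x)=1-\mathbf 1_{\{x\ne s\}}\prod_{e\text{ into }x}(1-q(e)),\qquad \Psi_k=\Phi\circ F^k.$$

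If $\mathcal F_t$ denotes the history up to day $t$, including $s$, then

$$Q_0=0,\qquad \mathbb E[Q_{t+1}\mid\mathcal F_t]=F(Q_t),\qquad X=\Phi(Q_\tau).$$

Entrywise, $F(q)\le Mq+\beta\chi$, $\;0\le DF\le M$ and $0\le D\Phi\le U$. Since $s$ is uniform, $\mathbb E\chi\equiv1/n$. Thus for every edge $e$,

$$\mathbb P\{Q_t(e)=1\text{ or }e\in\mathcal A_t\}\le C\Lambda^t/n.\tag{3}$$

In the next two lemmas, $t+k\le\tau$ and $m=m_t$. Call $q$ *admissible* if it takes values in $[0,1]$ and $\sum_eq(e)\le m$. Put $q_j=F^j(q)$ for $j\le k$, $\;q_{k+1}=\Phi(q_k)$ and $a_j=\bar q_j$. Let $J_{i,j}$ be the Jacobian of the map $q_i\mapsto q_j$.

**Lemma 2.** *For admissible $q$, all $u$, and $0\le i\le j\le k+1$,*

$$a_j\le Cm\gamma_j,\qquad \|q_j^\circ\|\prec\sqrt m\,\sigma_j,\tag{4}$$

$$\|(J_{i,j}u)^\circ\|\prec\lambda^{j-i}\|u^\circ\|+\Lambda^{j-i}\sqrt m\,\sigma_j\|u\|_1.\tag{5}$$

*Proof.* The bound on $a_j$ follows from $F(q)\le Mq+\beta\chi$.

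Fix $\eta>0$. We claim that there are constants $R$ and $\zeta>0$ such that $J=DF^R(q')$ satisfies

$$\|Jv\|\le(\lambda+\eta)^R\|v\|\tag{6}$$

whenever $\bar v=0$ and $q'$ has values in $[0,1]$ and mean at most $\zeta$.

Call an edge *crowded* if it is within distance $2R+2$ of $s$ or of an edge where $q'>\sqrt\zeta$. The fraction of crowded edges is at most $C_R\sqrt\zeta$. We have $0\le J\le M^R$, and in every uncrowded column $J\ge(1-C_R\sqrt\zeta)M^R$.

Split $v=v_1+v_2$ into its crowded and uncrowded parts. By Cauchy–Schwarz, $|\bar v_2|=|\bar v_1|\le\|v_1\|_1\le C_R\zeta^{1/4}\|v\|$. Property (i) now gives

$$\|Jv\|\le\big\|M^R|v_1|\big\|+\|M^Rv_2\|+C_R\sqrt\zeta\|v\|\le\big(CR\lambda^R+C_R\zeta^{1/4}\big)\|v\|.$$

Taking $R$ large and then $\zeta$ small proves (6).

The image of a constant function under $F^R$ is constant outside $O_R(1)$ edges. If $a_j\le\zeta$, integrating (6) along the segment from the constant $a_j$ to $q_j$ therefore gives

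$$\|q_{j+R}^\circ\|\le(\lambda+\eta)^R\|q_j^\circ\|+C_Rn^{-1/2}.$$

Likewise, $DF^R(q')\mathbf 1$ is constant outside $O_R(1)$ edges when $q'$ is constant. Each of its entries is a Lipschitz function of $O_R(1)$ nearby coordinates of $q'$. Writing $u_j=J_{i,j}u=u_j^\circ+\bar u_j$, we obtain

$$\|u_{j+R}^\circ\|\le(\lambda+\eta)^R\|u_j^\circ\|+C_R|\bar u_j|\big(\|q_j^\circ\|+n^{-1/2}\big).$$

For a block with $a_j>\zeta$, an incomplete block, or the final map $\Phi$, both inequalities hold with some constant in place of $(\lambda+\eta)^R$. Since $a_j\le C\Lambda^{j-k}\log^2n$, there are only $O(\log\log n)$ such blocks.

Now iterate, using $\|q^\circ\|\le\sqrt{m/n}$ and $|\bar u_j|\le C\Lambda^{j-i}\|u\|_1$. This proves (4) and (5) up to a factor $n^{O(\eta)+o(1)}$, and $\eta$ was arbitrary. ∎

We also need to bound second derivatives. Define

$$\nu_e=\frac{\sigma_k}m+\sum_{j\le k}\Big(\lambda^{k-j}z_{e,j}+\Lambda^{k-j}\sqrt m\,\sigma_k\,y_{e,j}\Big),\qquad w_e=Sg_{e,k}+\sum_{j<k}UM^{k-1-j}Sg_{e,j}.$$

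Neither quantity depends on $s$ or on $q$.

**Lemma 3.** *For admissible $q$, we have $|\partial_e^2\Psi_k(q)|\le w_e$ pointwise, and $\|(\partial_e^2\Psi_k(q))^\circ\|\prec\nu_e$.*

*Proof.* Let $u_j=J_{0,j}\mathbf 1_e$. Then $0\le u_j\le g_{e,j}$ and $\bar u_j\le\gamma_j$. By (5) and (1), $\|u_j^\circ\|\prec\sigma_j$. The chain rule gives

$$\partial_e^2\Psi_k(q)=-\sum_{j\le k}J_{j+1,k+1}H_j,$$

where for $j<k$

$$H_j(f)=\beta(1-\chi(f))\sum_{\substack{e',e''\to f\\ e'\ne e''}}u_j(e')u_j(e'')\prod_{\substack{e'''\to f\\ e'''\ne e',e''}}(1-q_j(e''')).$$

The term $H_k$ is the analogous expression for $\Phi$. Since $0\le H_j\le Sg_{e,j}$, the pointwise bound follows, and $\|H_j\|_1\le y_{e,j}$.

Compare $H_j$ with the constant obtained on replacing $u_j,q_j,\chi$ by $\bar u_j,a_j,0$. We have

$$u_j(e')u_j(e'')-\bar u_j^2=\bar u_j\big(u_j^\circ(e')+u_j^\circ(e'')\big)+u_j^\circ(e')u_j^\circ(e'').$$

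By (2), $|u_j^\circ|\prec\hat g_{e,j}+\gamma_j$. So the absolute value of the last product is

$$\prec\hat g_{e,j}(e')\hat g_{e,j}(e'')+\gamma_j\hat g_{e,j}(e')+\gamma_j|u_j^\circ(e'')|.$$

Consequently,

$$\|H_j^\circ\|\prec z_{e,j}+\gamma_j\sigma_j+\gamma_j^2\big(\|q_j^\circ\|+n^{-1/2}\big)\prec z_{e,j}+\sigma_j/m.$$

Applying (5) to each $H_j$ finishes the proof. ∎

### 3.3 Drift and Noise

For $t<\tau$, put $k=\tau-t-1$ and write

$$\big(\Psi_k(Q_{t+1})-\Psi_k(F(Q_t))\big)^\circ=D_t+N_t,$$

where $D_t$ is the conditional expectation of the left side given $\mathcal F_t$. Telescoping gives, for every $t_0\le\tau$,

$$X^\circ=\Psi_{\tau-t_0}(Q_{t_0})^\circ+\sum_{t=t_0}^{\tau-1}(D_t+N_t).\tag{7}$$

**Proposition 1.** *There are events $\mathcal E_t\in\mathcal F_t$, holding simultaneously with high probability, with the following property. On $\mathcal E_t$, with $k=\tau-t-1$ and $m=m_t$, the vector $Q_t$ is admissible and*

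$$\|D_t\|\prec\sigma_k+n^{-\delta/(1+\delta)},\qquad \|N_t\|\prec\sqrt m\,\sigma_k,$$

$$\log\mathbb E\big[e^{\langle h,N_t\rangle}\mid\mathcal F_t\big]\prec\sigma_k^2\|h\|^2\quad\text{for every }h.$$

*Proof.* Let $\mathcal E_t$ be the event that $\sum_eQ_t(e)+|\mathcal A_t|\le m$ and

$$\sum_{e\in\mathcal A_t}\nu_e\prec\sigma_k+m\sigma_k^2,\qquad \sum_{e\in\mathcal A_t}\nu_e^2\prec\sigma_k^2,\qquad \Big\|\sum_{e\in\mathcal A_t}w_e\Big\|\prec\sigma_k+\frac1m.\tag{8}$$

*Probability of the good events.* By (3), the first condition fails with probability $O(\log^{-2}n)$. By Markov's inequality and a union bound over $t$, it suffices to prove (8) in expectation.

Property (iii) and (1) give $\operatorname{avg}_e\nu_e\prec\sigma_k/m+\sigma_k^2$. For the second moment, use $y_{e,j}\le\|Sg_{e,j}\|$, the last bound in (2), and $\Lambda^{k-j}(\sigma_j^2+\gamma_j^2)\prec1/m$. These give $\operatorname{avg}_e\nu_e^2\prec\sigma_k^2/m$. The first two bounds in (8) now follow from (3).

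For the third, we show that every fixed $\varphi\ge0$ satisfies

$$\mathbb E\Big(\sum_{e\in\mathcal A_t}\varphi(e)\Big)^2\prec m^2\bar\varphi^2+m\|\varphi\|^2.\tag{9}$$

Indeed, $\mathbf 1_{\mathcal A_t}\le BQ_t+\chi$ and

$$Q_t\le\sum_{i<t}M^{t-1-i}\big(\beta\chi+Q_{i+1}-F(Q_i)\big).$$

Let $\varphi_i=(M^\top)^{t-1-i}B^\top\varphi$. Property (i) gives

$$\|\varphi_i\|^2\prec\Lambda^{2(t-i)}\bar\varphi^2+\lambda^{2(t-i)}\|\varphi\|^2.$$

Given $\mathcal F_i$, the coordinates of $Q_{i+1}-F(Q_i)$ are independent, centered and supported on $\mathcal A_i$. By (3), their sum against $\varphi_i$ has second moment at most $C\Lambda^i\|\varphi_i\|^2$. The sum of $\chi$ against any fixed function $\varphi'$ has second moment at most $C\|\varphi'\|^2$. Since $\lambda^2\le\Lambda$, this proves (9).

Apply (9) to $\varphi^x(e)=Sg_{e,j}(x)$, for each vertex $x$. The mean of $\varphi^x$ is

$$\sum_{e'\ne e''\text{ into }x}\big\langle(M^\top)^j\mathbf 1_{e'},(M^\top)^j\mathbf 1_{e''}\big\rangle\prec\gamma_j^2+\sigma_j^2,$$

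by (i). The average of this mean over $x$ is $\prec\gamma_j^2$, by (iii). Hence $V_j=\sum_{e\in\mathcal A_t}Sg_{e,j}$ satisfies

$$\mathbb E\|V_j\|^2\prec m^2\gamma_j^2(\gamma_j^2+\sigma_j^2)+m(\sigma_j^4+\gamma_j^4)\prec m^2\gamma_j^4+\sigma_j^2,\qquad \mathbb E\bar V_j\prec m\gamma_j^2.$$

Using (i) once more,

$$\mathbb E\Big\|\sum_{e\in\mathcal A_t}w_e\Big\|\prec\sum_{j\le k}\Big(\lambda^{k-j}(m\gamma_j^2+\sigma_j)+\Lambda^{k-j}m\gamma_j^2\Big)\prec\sigma_k+\frac1m.$$

*The drift.* Work on $\mathcal E_t$. The vector $Q_{t+1}$ is obtained from $Q_t$ by placing independent $\mathrm{Bern}(\beta)$ values on $\mathcal A_t$, and every point of the corresponding cube is admissible.

Replace these values by $\beta$, one at a time. By Taylor's formula, the replacement at $e$ changes the expectation of $\Psi_k$ by $\beta(1-\beta)/2$ times an average of $\partial_e^2\Psi_k$ over the cube. Lemma 3 and (8) give

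$$\|D_t\|\prec\sigma_k+\min\{m\sigma_k^2,\,1/m\}.$$

Since $m\sigma_k^2\prec(m/n)^\delta$, the minimum is $\prec n^{-\delta/(1+\delta)}$.

*The noise.* If $v$ is supported on $\mathcal A_t$, then $\|v\|_1\le\sqrt{m/n}\,\|v\|$. Thus (5) and (1) give, throughout the cube,

$$\|(D\Psi_k\,v)^\circ\|\prec\lambda^k\|v\|\le\sigma_k\Big(\sum_ev(e)^2\Big)^{1/2}.\tag{10}$$

The cube has Euclidean diameter at most $\sqrt m$, so $\|N_t\|\prec\sqrt m\sigma_k$.

By (10), the gradient of $\langle h,\Psi_k^\circ\rangle$ on the cube has Euclidean norm $\prec\sigma_k\|h\|$. Flipping coordinate $e$ changes this function by plus or minus its partial derivative, up to an error $\prec\nu_e\|h\|$. By (8), at every corner of the cube the sum of the squared changes is $\prec\sigma_k^2\|h\|^2$. Fact 2 in Appendix C completes the proof. ∎

## 4 Analysis of Algorithm 1

Let $t_0=\lfloor\eta\log n\rfloor$ for a sufficiently small constant $\eta>0$, so that in particular $t_0\le L/50$. In this section,

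$$k=\tau-t_0,\qquad m=m_{t_0},\qquad q_j=F^j(Q_{t_0}),\qquad a_j=\bar q_j.$$

We assume that all the events $\mathcal E_t$ hold and that the ball of radius $L/5$ around $s$ is a tree. This has high probability (see Appendix B). We identify that ball with a ball in $\mathbb T$ and write $|v|=\operatorname{dist}(s,v)$.

### 4.1 Linearization

Set

$$\kappa_j=(1-a_j)^{b-1},\qquad \kappa=(1-a_k)^b,\qquad P_j(z)=\prod_{i<j}(1-\beta+\beta\kappa_iz).$$

By (4), $a_j\le\min\{1,C\Lambda^{j-k}\log^2n\}$. Also $1-a_{j+1}\ge(1-\beta)(1-a_j)$. Therefore

$$\sum_{j\le k}a_j=O(\log\log n),\qquad \kappa P_k(\sqrt b)\ge n^{-o(1)}\lambda^k.\tag{11}$$

**Lemma 4.** $\|\Psi_k(q_0)^\circ-\kappa UP_k(B)q_0^\circ\|\prec\sigma_k$.

*Proof.* Let $\psi_j=P_j(B)q_0^\circ$ and $\xi_j=q_j^\circ-\psi_j$. Expanding the multilinear map $F$ at the constant $a_j$ gives

$$\xi_{j+1}=\big((1-\beta)I+\beta\kappa_jB\big)\xi_j+E_j^\circ,\qquad \|E_j\|\le C\big(\big\|S|q_j^\circ|\big\|+n^{-1/2}\big).\tag{12}$$

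Since $\xi_0=0$, property (i) gives $\|\xi_j\|\prec\sum_{i<j}\lambda^{j-i}\|E_i\|$. Fix a small $\eta'>0$. We claim that

$$\|E_j\|\prec\sigma_j+n^{-\eta'}\|\xi_j\|\qquad\text{whenever }m\gamma_j\le n^{-2\eta'}.\tag{13}$$

Suppose first that $j\le L/10$. Then $q_j$ is supported on edges of the tree that point away from $s$. So $q_j^\circ=-a_j$ on all but at most one of the edges into any vertex. As $\gamma_j\le n^{-9/10}$,

$$\big\|S|q_j^\circ|\big\|\le Ca_j\|q_j^\circ\|\prec m^{3/2}\gamma_j\sigma_j\le\sigma_j.$$

Suppose next that $j>L/10$. We use $\|S|q_j^\circ|\|\le C\|(q_j^\circ)^2\|$. We have $q_j\le M^jq_0+\sum_{i<j}M^i\chi$. By (2), it follows that $q_j\le\hat q_j+n^{-\eta'}/2$, where $\hat q_j$ is a sum of at most $m+d\tau$ vectors $\hat g_{e,i}$ with $i\le j$.

Wherever $|q_j^\circ|>n^{-\eta'}$, we thus have $0<q_j^\circ\le2\hat q_j$. Everywhere, $(q_j^\circ)^2\le\psi_j^2+2|q_j^\circ||\xi_j|$. Hence

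$$(q_j^\circ)^2\le\psi_j^2+4\hat q_j^2+2n^{-\eta'}|\xi_j|.$$

Properties (i) and (ii), with $\|u\|_4^2\le\|u\|_\infty\|u\|$, give

$$\|(B^\ell\mathbf 1_e)^\circ\|_4^2\prec(1+b^\ell/n)\,b^{\ell/2}/\sqrt n.$$

For $\ell\le L$, the same bound holds without centering. The coefficients of $P_j$ lie between $0$ and $\alpha_{j,\ell}$, so

$$\|\psi_j\|_4^2+\|\hat q_j\|_4^2\prec\frac{m^2}{\sqrt n}\Big(\lambda_{1/4}^{2j}+\frac{\lambda_{3/4}^{2j}}n\Big)\prec m^2e^{-cj}\sigma_j\le\sigma_j.\tag{14}$$

Here strict log-convexity gives $\lambda_{1/4}^2<\lambda$ and $\lambda_{3/4}^2<\lambda\Lambda$. The last inequality holds because $j>L/10$ and $\eta$ is small. This proves (13).

In the range of (13), we obtain

$$\frac{\|\xi_j\|}{\sigma_j}\le n^{o(1)}\Big(1+n^{-\eta'}\max_{i<j}\frac{\|\xi_i\|}{\sigma_i}\Big),$$

and hence $\|\xi_j\|\prec\sigma_j$ by induction.

Only $O(\eta'\log n)$ steps remain. For them we use $(q_j^\circ)^2\le\psi_j^2+2|\xi_j|$. By (12) and (14), $\|\xi_{j+1}\|\le C\|\xi_j\|+n^{o(1)}\sigma_j$. The same estimate applies to the final map $\Phi$, whose linear part is $\kappa U$. The total loss is $n^{O(\eta')}$, and $\eta'$ was arbitrary. ∎

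### 4.2 The Early Epidemic

Let $I\subset\mathbb T$ be the set of vertices other than $s$ that are infected by day $t_0$. These are the heads of the edges with $q_0(e)=1$.

**Lemma 5.** *For every $\epsilon'>0$ there is a constant $C_0$ such that, for large $n$, with probability at least $1-\epsilon'$,*

$$\lambda^{-t_0}\sum_{u\in I:\ ||u|-pt_0|\le C_0\sqrt\tau}b^{-|u|/2}\ge\frac1{C_0},\tag{15}$$

$$\lambda^{-t_0}\sum_{u\in I}b^{-\operatorname{dist}(u,v)/2}\le C_0(1+|v|)^2\lambda^{-|v|}\quad\text{for all }v\in\mathbb T.\tag{16}$$

*Proof.* Run the epidemic on $\mathbb T$. Its *frontier* consists of the uninfected vertices with an infected parent. Let $Z_t$ be $\lambda^{-t}$ times the sum of $b^{-|u|/2}$ over the frontier on day $t$. Infecting $u$ increases that sum by $(\sqrt b-1)b^{-|u|/2}$. Thus $Z_t$ is a martingale, and

$$(\sqrt b-1)\sum_{u\in I}b^{-|u|/2}=\lambda^{t_0}Z_{t_0}-Z_0.\tag{17}$$

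The sum of $b^{-|u|}$ over the frontier never changes. By Hoeffding's lemma, the increments of $Z_t$ are therefore conditionally sub-Gaussian with variance proxy $C\lambda^{-2t}$. So $\mathbb P\{Z_t>x\}\le Ce^{-cx^2}$ uniformly in $t$, and $Z_t$ converges almost surely and in $L^2$. The limit is positive almost surely: the probability $x$ that it vanishes in a $b$-ary subtree satisfies $x=x^b$ and $x<1$.

The expected contribution of depth $i$ to $Z_t$ is $Z_0\,\mathbb P\{\mathrm{Bin}(t,p)=i-1\}$. Summing over the day of infection gives

$$\mathbb E\Big[\lambda^{-t_0}\sum_{u\in I}b^{-|u|/2}(|u|-pt_0)^2\Big]\le C\tau.$$

With (17) and Markov's inequality, this proves (15).

For $w\in\mathbb T$, let $W(w)=\lambda^{-t_0}\sum_u b^{-(|u|-|w|)/2}$, where the sum is over the vertices of $I$ in the subtree rooted at $w$. The vertex $w$ is infected no earlier than day $|w|$, and a fresh epidemic then starts in its subtree. Applying (17) and the tail bound there,

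$$\mathbb P\{W(w)>C_0(1+|w|)\lambda^{-|w|}\}\le Ce^{-cC_0^2(1+|w|)^2}.$$

The sum of these probabilities over $w$ tends to zero as $C_0\to\infty$.

If $v_i$ is the ancestor of $v$ at depth $i$, the left side of (16) is at most $\sum_ib^{-(|v|-i)/2}W(v_i)$. Since $\lambda\le\sqrt b$, (16) follows. ∎

### 4.3 Completing the Proof of Theorem 1

Let $h_v=A_r(v,\cdot)$ and $\Theta_0=b^{r/2}\lambda^\tau/n$. Call an error *negligible* if, with high probability, it is at most $n^{-c}\Theta_0$ for all $v$. By (i) and (ii),

$$\|h_v^\circ\|\prec b^{r/2}/\sqrt n=\Theta_0/\sigma_\tau,\qquad \|h_v^\circ\|_\infty\prec1+b^r/n.$$

*Sampling error.* The derivative of $\log\lambda_x$ at $x=1/2$ is $p\log b$. Convexity therefore gives

$$c\lambda^\tau\le b^{r/2}\le C(\Lambda/\lambda)^\tau.$$

It follows that $\|h_v^\circ\|_\infty\prec b^{r/2}/\lambda^\tau=\Theta_0/\sigma_\tau^2$. Now

$$T(v)=\frac1K\sum_ih_v^\circ(x_i)X(x_i)-\hat X\cdot\frac1K\sum_ih_v^\circ(x_i).$$

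Apply Fact 1 to both averages and take a union bound over $v$. This gives

$$|T(v)-\langle h_v,X^\circ\rangle|\prec\Theta_0\Big((K\sigma_\tau^2)^{-1/2}+(K\sigma_\tau^2)^{-1}\Big),$$

which is negligible because $K\sigma_\tau^2\ge cn^\epsilon$.

*Reduction to the linear term.* In (7), Proposition 1 and a union bound give $|\langle h_v,N_t\rangle|\prec\sigma_k\|h_v^\circ\|$ for all $v$ and all $t\ge t_0$. Bound the drift terms and the error in Lemma 4 by Cauchy–Schwarz. Both $\sigma_k$ and $n^{-\delta/(1+\delta)}$ are at most $n^{-c}\sigma_\tau$. So, up to a negligible error,

$$T(v)=\kappa\langle h_v,UP_k(B)q_0^\circ\rangle.\tag{18}$$

*Reduction to the tree.* For an edge $e$, splitting walks according to their first step gives

$$UB^\ell\mathbf 1_e=\sum_{i\le\ell}(-1)^iA_{\ell-i}(u_i,\cdot),$$

where $u_i$ is the head of $e$ for even $i$ and its tail for odd $i$. This identity also holds on $\mathbb T$.

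The matrix $A_rA_j$ is a polynomial in $A$, and that polynomial is $\prec b^{(r+j)/2}$ in absolute value on $[-2\sqrt b,2\sqrt b]$. On $\mathbb T$, its entry at distance $i$ counts the intersection of two spheres and is at most $2b^{(r+j-i)/2}$.

Apply property (iv) to these polynomials. The total error in (18) is $\prec mn^{-c}\Theta_0$, which is negligible for small $\eta$. If $|v|>L/20$, every relevant distance is at least $L/40$, so $T(v)$ itself is negligible.

For $|v|\le L/20$, define a probability distribution $\pi$ by

$$\sum_\ell\pi(\ell)z^\ell=P_k(\sqrt b\,z)/P_k(\sqrt b).$$

Let $n_\ell(u,v)$ count the vertices of $\mathbb T$ that lie $\ell$ generations below $u$ and at distance $r$ from $v$. Up to a negligible error,

$$T(v)=\frac{\kappa P_k(\sqrt b)}n\sum_{u\in I}\sum_\ell\pi(\ell)\,b^{-\ell/2}\,n_\ell(u,v).\tag{19}$$

*Comparison of scores.* The distribution $\pi$ is that of a sum of $k$ independent Bernoulli variables with parameters $p-O(a_j)$. By (11), its mean is $pk-O(\log\log n)$ and its variance is of order $\tau$. By Fact 3, $\pi\le C/\sqrt\tau$ everywhere. Moreover, $\pi(r-|u|)\ge c_1/\sqrt\tau$ for the vertices counted in (15), where $c_1>0$ depends on $C_0$.

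Put

$$\Theta=\frac{\kappa P_k(\sqrt b)\,b^{r/2}\lambda^{t_0}}{n\sqrt\tau}.$$

By (11), negligible errors are $o(\Theta)$. Since $n_\ell(u,s)=b^\ell\mathbf 1_{\{\ell=r-|u|\}}$, (15) and (19) give

$$T(s)/\Theta\ge c_1/C_0-o(1).$$

In general $n_\ell(u,v)\le2b^{(r+\ell-\operatorname{dist}(u,v))/2}$. It vanishes unless $\big||u|+\ell-r\big|\le|v|$, which leaves at most $2|v|+1$ values of $\ell$. So (16) gives, uniformly in $v$,

$$T(v)/\Theta\le CC_0(1+|v|)^3\lambda^{-|v|}+o(1).$$

Hence there is a constant $R=R(\epsilon')$ such that $T(v)<T(s)$ for all $|v|>R$, with probability at least $1-\epsilon'-o(1)$. ∎

## Appendix A. Proof of Theorem 2

**Lemma 6.** *For every $\omega\to\infty$, we have $\bar X(1-\bar X)\ge1/\omega$ with high probability.*

*Proof.* Let $t=\tau-j$, where $j\to\infty$ slowly. On $\mathbb T$, let $Y_i$ be the number of vertices infected by day $i$. The frontier is a Galton–Watson process with offspring $1$ or $b$ and mean $\Lambda$. So $\mathbb EY_i^2=O(\Lambda^{2i})$, and $Y_i/\Lambda^i$ has a positive limit almost surely.

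Couple this process with the epidemic in the configuration model, pairing a half-edge when it first transmits. A transmission on day $i$ reaches an already infected vertex with probability $O(Y_i/n)$. When this happens, discard the subtrees belonging to the two half-edges involved. The expected number of vertices discarded by day $t$ is

$$\sum_{i\le t}O(\Lambda^{2i}/n)\,\Lambda^{t-i}=o(\Lambda^t).$$

Thus, with high probability, the infected fraction on day $t$ lies between $\Lambda^{-2j}$ and $1/2$.

Each uninfected vertex escapes for $j$ more days if all $dj$ potential transmissions into it fail. These events are independent and have probability $(1-\beta)^{dj}$. Taking $j$ to grow slowly enough proves the lemma. ∎

*Proof of Theorem 2.* We use a truncated second-moment argument. Fix $G$ as in Lemma 1 and fix any randomness of the algorithm. We may assume $\epsilon<1/4$.

Round $\bar X$ to the nearest multiple $a(X)$ of $n^{-1/4}$. Let $\mathcal G$ be the event that all $\mathcal E_t$ hold and $a(X)(1-a(X))\ge n^{-\epsilon/2}$. By Proposition 1 and Lemma 6, $\mathcal G$ has high probability.

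Let $\mathbb Q_a$ be the law of $K$ tests at uniform vertices with independent $\mathrm{Bern}(a)$ outcomes. Given $X$, the likelihood ratio of one test $(x,y)$ with respect to this law is

$$1+\frac{(X(x)-a)(y-a)}{a(1-a)}.$$

The inner product of these ratios for two configurations $X,X'$ is

$$1+\frac{\langle X-a,X'-a\rangle}{a(1-a)}.$$

Let $\mathcal L_{s,a}$ be the density, with respect to $\mathbb Q_a$, of the observations given $s$, restricted to $\mathcal G\cap\{a(X)=a\}$. Put

$$\theta=Kn^{\epsilon/2}\le n^{\min\{\delta,1/2\}-\epsilon/2}.$$

With primes denoting an independent epidemic from the same source,

$$\sum_a\mathbb E_{\mathbb Q_a}\mathcal L_{s,a}^2\le\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\big(\theta|\langle X^\circ,X'^\circ\rangle|+\theta n^{-1/2}\big)\Big].\tag{20}$$

We show that the right side is bounded. Redefine $N_t$ as zero outside $\mathcal E_t$. Let $D=\Psi_\tau(0)^\circ+\sum_tD_t$ on $\mathcal G$, and $D=0$ otherwise. By (4) and Proposition 1, $\|D\|\prec\sigma_\tau$. On $\mathcal G$, (7) reads $X^\circ=D+\sum_tN_t$.

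Expanding $\langle X^\circ,X'^\circ\rangle$ gives $(\tau+1)^2$ terms. Up to exchanging the two epidemics, they are of three kinds.

- The term $\langle D,D'\rangle$ has absolute value $\prec n^{-\delta}$.
- Given the second epidemic, $\langle N_t,D'\rangle$ is sub-Gaussian with variance proxy $\prec\sigma_\tau^4\asymp n^{-2\delta}$.
- Given the second epidemic, $\langle N_t,N'_{t'}\rangle$ with $t\ge t'$ is sub-Gaussian with variance proxy
$$\prec\sigma_{\tau-t}^2\,m_{t'}\sigma_{\tau-t'}^2\prec\frac{\Lambda^{t'}\lambda^{4(\tau-t')}}{n^2}\le\frac{\max\{\lambda^{4\tau},\Lambda^\tau\}}{n^2}\prec n^{-2\delta}+n^{-1}.$$

By the bound on $\theta$, each term $Z$ satisfies $\mathbb E\exp((\tau+1)^2\theta|Z|)\le2+o(1)$. Hölder's inequality then bounds (20) by $3$ for large $n$.

Let $\hat S$ be the output set, of size at most $n'=o(n^{3/4})$. There are $O(n^{1/4})$ values of $a$, and $\mathbb Q_a$ does not depend on $s$. By Cauchy–Schwarz,

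$$\mathbb P\{s\in\hat S,\ \mathcal G\}=\frac1n\sum_{s,a}\mathbb E_{\mathbb Q_a}\big[\mathbf 1_{\{s\in\hat S\}}\mathcal L_{s,a}\big]\le\Big(\frac{Cn^{1/4}n'}n\Big)^{1/2}\sqrt3=o(1).\qquad∎$$

## Appendix B. Neighborhood Exploration in Random Regular Graphs

We explore in the configuration model. It is simple with probability bounded away from zero, so statements that hold with high probability transfer to $G$.

Exploring a ball of radius $L/5$ takes $O(n^{1/5})$ pairings, and each meets a previously seen vertex with probability $O(n^{-4/5})$. Hence, with high probability, the ball around $s$ is a tree, and every such ball contains at most one cycle (cf. [LS10]).

We also use the eigenvalue bound and the entrywise local law of Huang and Yau, in the following form.

**Theorem 3 ([HY24]).** *For fixed $d\ge3$ there is $c>0$ such that the following hold with high probability. All eigenvalues of $A$ except the largest have absolute value at most $2\sqrt b+n^{-c}$. If the ball of radius $L/8$ around $w$ is a tree, then for all $v$ and all $z$ with $|z|\le3\sqrt b$ and $\operatorname{Im}z\ge n^{-1/2}$, the entry $(A-z)^{-1}(w,v)$ is within $n^{-c}$ of the entry of $(A_{\mathbb T}-z)^{-1}$ at distance $\operatorname{dist}(w,v)$.*

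*Proof of Lemma 1.*

(i) We use the block decomposition of [LP16]. Let $\phi$ range over an orthogonal eigenbasis of $A$, with eigenvalue $\mu$. The functions $\phi(\text{head})$ and $\phi(\text{tail})$ span mutually orthogonal $B$-invariant spaces. On each space, the eigenvalues of $B$ solve $z^2-\mu z+b=0$. On the orthogonal complement of all these spaces, $B$ is minus the edge reversal, which is an isometry.

By Theorem 3, every block other than the constants has eigenvalues of modulus at most $\sqrt b+O(n^{-c/2})$. In triangular form, its off-diagonal entry is at most $\|B\|=b$. Taking powers proves the bound for $B$, and transposing proves it for $B^\top$.

(ii) Fix vertices $v,w$ and expose all edges meeting their balls of radius $\lceil L/2\rceil+1$. This takes $O(\sqrt n)$ pairings, each meeting a previously seen vertex with probability $O(n^{-1/2})$. With probability $1-o(n^{-2})$, at most $\log n$ of them do. The exposed graph then consists of trees of depth $O(\log n)$ rooted at $v$ and $w$, together with at most $\log n$ extra edges.

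A nonbacktracking walk from $v$ to $w$ of length at most $L+1$ lies in this graph and cannot enter a dead-end subtree. So it visits only the roots and the paths joining them to the extra edges. These contain $O(\log^2n)$ vertices.

Cut the walk into six pieces of length at most $L/5$. Each piece lies in a ball with at most one cycle, so its endpoints and length determine it up to $O(1)$ choices. There are therefore $O(\log^{10}n)$ such walks. This proves (ii) for $\ell\le L$. Each further step multiplies the largest entry by at most $b$.

(iii) Specify two nonbacktracking walks starting with $e$, each of at most $\tau$ further steps, by their successive choices of half-edges. Say that they *collide* if their last edges are distinct and have the same head. This requires some pairing along them to meet a previously seen vertex, which has probability $O(\log^2n/n)$.

The quantity $ny_{e,j}$ is the sum of $\alpha_{j,\ell}\alpha_{j,\ell'}$ over colliding pairs, where $\ell,\ell'$ are the lengths of the two walks. Its expectation is

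$$\prec\frac1n\Big(\sum_\ell b^\ell\alpha_{j,\ell}\Big)^2=\frac{\Lambda^{2j}}n.$$

When (ii) holds, each entry of $\hat g_{e,j}$ is a sum over $\prec1$ walks. By Cauchy–Schwarz, $nz_{e,j}^2$ is then $\prec$ the sum of $\alpha_{j,\ell}^2\alpha_{j,\ell'}^2$ over colliding pairs. That sum has expectation

$$\prec\frac1n\Big(\sum_\ell b^\ell\alpha_{j,\ell}^2\Big)^2\le\frac{\lambda^{4j}}n.$$

Average over $e$, apply Markov's inequality, and take a union bound over $j$.

(iv) Integrate $f(z)$ against the two resolvents along the curve at distance $\log^{-2}n$ from $[-2\sqrt b,2\sqrt b]$. This curve encloses the spectrum of $A_{\mathbb T}$ and all eigenvalues of $A$ except $d$. The two integrals therefore give the two quantities in (iv).

Since $f$ has degree $O(\log n)$, the Bernstein–Walsh inequality bounds $|f|$ on the curve by a constant times its maximum on the interval. Where $|\operatorname{Im}z|\ge n^{-1/2}$, apply Theorem 3 and complex conjugation. The remaining arcs have length $O(n^{-1/2})$, and both resolvents are $O(\log^2n)$ there. Decreasing $c$ finishes the proof. ∎

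## Appendix C. Tail Bounds and a Local Limit Theorem

**Fact 1 (Bernstein's inequality).** Consider $K$ independent copies of a variable with second moment at most $v$ and absolute value at most $a$. With probability at least $1-n^{-2}$, their average is within $C(\sqrt{v\log n/K}+a\log n/K)$ of its mean.

**Fact 2 ([BLM13, Theorem 6.7], applied to $\pm f$).** Let $f$ be a function of independent bits, and let $x^{(i)}$ be $x$ with bit $i$ flipped. If $\sum_i(f(x)-f(x^{(i)}))^2\le v$ for all $x$, then $\log\mathbb Ee^{f-\mathbb Ef}\le Cv$.

**Fact 3 (see [Pit97]).** Let $\pi$ be the law of a sum of independent Bernoulli variables with total mean $\mu$ and variance $v$. If $\phi$ is the standard normal density, then

$$\sup_\ell\big|\sqrt v\,\pi(\ell)-\phi((\ell-\mu)/\sqrt v)\big|\le C/\sqrt v.$$
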